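# The Fourth-Root Rate Is Minimax Optimal for Differentially Private Non-Convex Optimization of Very Large Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Zhang, Chen and Liu analyze private SGD under an assumption that bounds how much the per-sample gradients disagree, rather than how large they are. This assumption leaves room for learning even when the dimension $d$ exceeds $N^2\epsilon^2$, where the theory for Lipschitz losses is vacuous. We determine the optimal error in this regime. For an $L_0$-smooth objective with initial gap $D_f$ and gradient deviation $\tau_0$, the minimax gradient norm under $(\epsilon,\delta)$-differential privacy is

$$\tilde\Theta\left(\min\left\{\sqrt{L_0D_f},\ \sqrt[4]{\frac{\tau_0^2L_0D_f\,d}{N^2\epsilon^2}}\right\}\right),$$

provided $N\epsilon$ and $d$ exceed a fixed power of $\kappa=\sqrt{L_0D_f}/\tau_0$. This holds for $d\ge\tilde\Omega(N^2\epsilon^2)$ if $\tau_0$ bounds any fixed moment of order at least two, and for $d\ge\tilde\Omega(\kappa N^2\epsilon^2)$ if it is an almost sure bound. The lower bound applies to every private algorithm, including those that see the losses in full, have unlimited computation and release a single point. Its proof encodes many location problems in hyperbolic space into one smooth objective.

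## 1 Introduction

A model trained on personal records can disclose them, and differential privacy (DP) [9] is the usual safeguard. We consider the private search for a stationary point of an empirical risk

$$f(x)=\frac1N\sum_{i=1}^N\ell_i(x),\qquad x\in\mathbb R^d. \tag{1}$$

Write $\varphi=\sqrt d/(N\epsilon)$. Yang et al. [23] study SGD with per-sample clipping or normalization and Gaussian noise. With the problem constants fixed, they prove a gradient norm of $\tilde O(\varphi^{1/2})$, plus a bias term in the case of normalization. Their condition on the samples is

$$\|\nabla\ell_i(x)-\nabla f(x)\|\le\tau_0+\tau_1\|\nabla f(x)\|. \tag{2}$$

For $G$-Lipschitz losses, the worst-case error has the trivial order $G$ as soon as $\varphi\ge1$ [1]. Condition (2) with $\tau_1=0$ behaves differently. A private estimate of one gradient has error about $\tau_0\varphi$, which can be far smaller than the gradient even when $\varphi\gg1$. This describes a very large model trained on a modest number of similar records or clients. It raises the following question.

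*When $d>N^2\epsilon^2$ and the samples nearly agree, how small a gradient can a private algorithm reach?*

Iterative methods pay for a new gradient estimate at every step. It is not clear that this cost is necessary, since only $d$ numbers are released at the end. We show that it is. Our contributions are the following.

- We prove a lower bound of $\tilde\Omega(\tau_0\min\{\kappa,\sqrt{\kappa\varphi}\})$ for all $(\epsilon,\delta)$-DP algorithms. Reductions to estimating a single mean give at most $\tilde O(\tau_0\varphi)$, so the improvement is a factor $\sqrt{\kappa/\varphi}$.
- We match it with noisy gradient descent on a reweighted average of the gradients.
- Every sample loss in our hard instances is itself $L_0$-smooth. Hence per-sample smoothness and variance reduction do not improve the rate in this regime.

Section 2 fixes the setting, Section 3 states the results, and Section 4 lists what remains open. The proofs are in the appendices.

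**Table 1.** Bounds on the expected gradient norm under $(\epsilon,\delta)$-DP. Logarithms are omitted, and so are problem constants in the first four rows.

| Work | Condition | Type | Bound |
|---|---|---|---|
| [23] | generalized smooth $f$, condition (2) | upper | $\varphi^{1/2}$ |
| [1, 20] | Lipschitz, smooth samples | upper | $\varphi^{2/3}$ for $\varphi\le1$ |
| [15] | as above, bounded distance to a minimizer | upper | $d^{1/6}\varphi$ |
| [1] | Lipschitz, smooth samples | lower | $\min\{1,\varphi\}$ |
| **This paper** | smooth $f$, deviation $\tau_0$, large $d$ | **upper and lower** | $\tau_0\min\{\kappa,\sqrt{\kappa\varphi}\}$ |

## 2 Problem Setup

### 2.1 Notations

A record is a function in $C^1(\mathbb R^d)$, and a dataset is $\mathbb D=(\ell_1,\dots,\ell_N)$. An algorithm is any measurable randomized map from datasets to $\mathbb R^d$.

**Definition 2.1.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(\mathbb D)\in S]\le e^\epsilon\Pr[\mathcal A(\mathbb D')\in S]+\delta$ for all measurable $S$ and all $\mathbb D,\mathbb D'$ that differ in one record.

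Throughout, $\epsilon\le1$ and $\delta\le1/3$. Norms are Euclidean and balls $B(x,r)$ are closed. The letters $c,C$ denote positive absolute constants that may change between occurrences. We set

$$\varphi=\frac{\sqrt d}{N\epsilon},\qquad \kappa=\frac{\sqrt{L_0D_f}}{\tau_0},\qquad \lambda=\log(dN).$$

### 2.2 Assumptions on Smoothness and Variance

**Assumption 2.2.** The gradient of $f$ is $L_0$-Lipschitz, and $f(0)-\inf f\le D_f$.

**Assumption 2.3** (order $p\in[2,\infty]$). For every $x$,
$$\Big(\frac1N\sum_i\|\nabla\ell_i(x)-\nabla f(x)\|^p\Big)^{1/p}\le\tau_0 ,$$
where the left side is a maximum when $p=\infty$.

The case $p=2$ is bounded variance. The case $p=\infty$ is the setting of [23] with $L_1=\tau_1=0$. The class in [23] grows with $L_1$ and $\tau_1$, so our lower bound for $p=\infty$ holds for all their values.

Define the minimax error
$$\mathcal R_p=\inf_{\mathcal A}\ \sup_{\mathbb D}\ \mathbb E\|\nabla f(\mathcal A(\mathbb D))\|,$$
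over $(\epsilon,\delta)$-DP algorithms and datasets satisfying both assumptions. Returning the origin shows that $\mathcal R_p\le\sqrt{2L_0D_f}$.

### 2.3 More Related Works

**Private stationary points.** The rate $\varphi^{1/2}$ for Lipschitz losses goes back to [22], and Table 1 lists later improvements. The lower bound of Arora et al. [1] reduces to mean estimation on a convex instance. They also give an informal argument that the exponent $2/3$ is a barrier for methods that privatize each gradient query. Menart and Nikolov [16] prove running-time lower bounds for such methods on convex problems.

**Private averaging with few records.** Clustered vectors can be averaged privately with a number of records that does not depend on $d$ [3, 17, 21]. Our upper bound is a direct use of the weighting idea in [3, 21] and of propose-test-release [8]. The main content of this paper is the lower bound.

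**Tools for the lower bound.** The final step is a fingerprinting, or score, attack [4, 5, 10]. Objectives that force sequential progress are standard in oracle complexity [6]. We use the regularization of Lasry and Lions [13], random Fourier features [19], and a kernel of Faraut and Harzallah [11]. The geometry is inspired by spaces that embed coarsely in Hilbert space but lack property A [2, 18]. Averaging along geodesics toward a root is borrowed from the usual proof that trees have property A [24].

## 3 Matching Bounds for Very Large Models

### 3.1 The Algorithm and Its Privacy Guarantee

Let $\mathrm{out}(\mathbb D)$ be the least integer $k$ such that, at every $x$, some ball of radius $4\tau_0$ contains at least $N-k$ of the gradients $\nabla\ell_i(x)$.

> **Algorithm 1.** Reweighted gradient descent with perturbation.
>
> 1. If $\mathrm{out}(\mathbb D)+\mathrm{Lap}(2/\epsilon)>3N/32$, return $0$. Otherwise set $x_0=0$.
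> 2. For $k=0,\dots,K-1$, let $g^{(i)}=\nabla\ell_i(x_k)$ and compute
> $$w_i=\Big(\tfrac1N\#\{j:\|g^{(i)}-g^{(j)}\|\le8\tau_0\}-\tfrac23\Big)_+,$$
> $$x_{k+1}=x_k-\frac1{L_0}\Big(\frac{\sum_iw_ig^{(i)}}{\sum_iw_i}+\mathcal N(0,\sigma^2I_d)\Big),$$
> with the convention $0/0=0$.
> 3. Return one of $x_0,\dots,x_{K-1}$, chosen uniformly.

We are concerned with the minimax error and do not claim that Step 1 is efficient.

**Lemma 3.1** (Privacy). If $N\epsilon\ge C\log(1/\delta)$ and $\sigma=C\tau_0\sqrt{K\log(1/\delta)}/(N\epsilon)$, then Algorithm 1 is $(\epsilon,\delta)$-DP.

### 3.2 Convergence Guarantee

**Theorem 3.2.** Suppose $\kappa\ge1$, $\varphi\ge1$ and $N\epsilon\ge C\log(\kappa/\delta)$. For every $p\in[2,\infty]$,
$$\mathcal R_p\le C\min\left\{\sqrt{L_0D_f},\ \sqrt[4]{\frac{\tau_0^2L_0D_f\,d\log(1/\delta)}{N^2\epsilon^2}}\right\}.$$

Both statements are proved in Appendix C.

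### 3.3 A Lower Bound for All Private Algorithms

**Theorem 3.3.** There is an absolute constant $C_0$ with the following property. Let $\delta\le1/(80N)$ and $\kappa\ge C_0\lambda$. Suppose that either

1. $2\le p<\infty$, $\ \varphi\ge C_0\lambda^2$ and $\min\{N,d\}\ge(2\kappa)^{p+5}$; or
2. $p=\infty$, $\ \varphi\ge C_0\lambda^2\sqrt\kappa$ and $d\ge\kappa^5$.

Then
$$\mathcal R_p\ge\frac{c}{\lambda^{3/2}}\min\left\{\sqrt{L_0D_f},\ \sqrt[4]{\frac{\tau_0^2L_0D_f\,d}{N^2\epsilon^2}}\right\}.$$
The bound remains true if accuracy is required only when every $\ell_i$ is $L_0$-smooth.

**Corollary 3.4.** Under the conditions of Theorems 3.2 and 3.3, $\mathcal R_p$ equals $\tau_0\min\{\kappa,\sqrt{\kappa\varphi}\}$ up to a factor $O(\lambda^{3/2}\log^{1/4}(1/\delta))$.

For example, take $p=2$, $L_0=D_f=\epsilon=1$, $\delta=N^{-2}$, $\tau_0=N^{-1/8}$ and $d=\lceil N^2\log^5N\rceil$. One gradient can be estimated privately to accuracy $\tilde O(\tau_0)$, yet the minimax gradient norm is $\tilde\Theta(\sqrt{\tau_0})$.

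*Proof sketch of Theorem 3.3.* Let $\gamma\gg1$ be the ratio between the target gradient norm and $\tau_0$. We describe the case $p<\infty$ and ignore logarithms.

Each record holds a point of $m$-dimensional hyperbolic space, at distance about one from a common center. We design three queries on which the records agree to within $1/\gamma$.

- The first returns a rough position in $m\gamma^2$ dimensions.
- Given that answer, the second returns a precise position, hashed to only $m$ dimensions.
- The third checks a hashed position.

We then build an objective with a periodic clock coordinate that runs these queries on $T$ independent copies. The copies take turns using the same $m\gamma^2$ working coordinates, and only their hashes are kept. Every near-stationary point contains correct hashes for half of the copies.

A score attack shows that producing these hashes requires $N\epsilon\gtrsim\sqrt{mT}$. If $T\le\gamma^2$, the dimension is $d\approx m\gamma^2$, so $N\epsilon\gtrsim\sqrt{dT}/\gamma$. This is the cost of $T$ separate gradient estimates. The gap $D_f$ permits $T\approx\kappa^2/\gamma^2$, which gives the theorem. Appendix B has the full proof.

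### 3.4 On the Role of Negative Curvature

The following intuition is not used in the proofs. In Euclidean space, tolerating $\gamma$ times more error makes private location estimation $\gamma$ times cheaper. In hyperbolic space, every ball has boundary area at least $m-1$ times its volume, so a larger tolerance saves almost nothing.

Once a common root is agreed on, however, moving all points toward it brings them exponentially close in every direction but one. The first query supplies such a root and uses many coordinates to do so. The root can then be erased, while the privacy cost remains in the short hash.

## 4 Concluding Remarks

For very large models, the fourth-root rate is the minimax rate of private non-convex optimization with nearly agreeing samples. Two ranges remain open. Our lower bound does not cover $d<N^2\epsilon^2$, and so it does not settle the limit $N\to\infty$ with all other parameters fixed. For $p=\infty$, we also do not determine the rate when $N^2\epsilon^2\ll d\ll\kappa N^2\epsilon^2$.

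## References

[1] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML 2023.

[2] G. Arzhantseva, E. Guentner, J. Špakula. Coarse non-amenability and coarse embeddings. GAFA, 2012.

[3] H. Ashtiani, C. Liaw. Private and polynomial time algorithms for learning Gaussians and beyond. COLT 2022.

[4] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.

[5] T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.

[6] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[7] R. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. J. Functional Analysis, 1967.

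[8] C. Dwork, J. Lei. Differential privacy and robust statistics. STOC 2009.

[9] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[10] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.

[11] J. Faraut, K. Harzallah. Distances hilbertiennes invariantes sur un espace homogène. Ann. Inst. Fourier, 1974.

[12] M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.

[13] J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. Israel J. Math., 1986.

[14] C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. Geometric Aspects of Functional Analysis, 2017.

[15] A. Lowy, J. Ullman, S. Wright. How to make the gradients small privately. ICML 2024.

[16] M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999.

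[17] S. Narayanan, V. Mirrokni, H. Esfandiari. Tight and robust private mean estimation with few users. ICML 2022.

[18] P. Nowak. Coarsely embeddable metric spaces without property A. J. Functional Analysis, 2007.

[19] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS 2007.

[20] H. Tran, A. Cutkosky. Momentum aggregation for private non-convex ERM. NeurIPS 2022.

[21] E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, U. Stemmer. FriendlyCore: practical differentially private aggregation. ICML 2022.

[22] D. Wang, M. Ye, J. Xu. Differentially private empirical risk minimization revisited. NIPS 2017.

[23] X. Yang, H. Zhang, W. Chen, T.-Y. Liu. Normalized/clipped SGD with perturbation for differentially private non-convex optimization. arXiv:2206.13033.

[24] G. Yu. The coarse Baum–Connes conjecture for spaces which admit a uniform embedding into Hilbert space. Invent. Math., 2000.

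## A Prerequisite Lemmas

Fix $\eta=10^{-2}$, $\zeta=10^{-8}$ and $J=\lceil10\log_2d\rceil$. Under the hypotheses of Theorem 3.3, $d$ exceeds any absolute constant we need.

### A.1 Smoothing and Encoding

For a bounded measurable map $\phi$ on $\mathbb R^n$, put $\mathsf M_\rho\phi(y)=\mathbb E\,\phi(y+\xi+\xi')$, where $\xi,\xi'$ are independent and uniform on $B(0,\rho/2)$.

**Lemma A.1.** The map $\mathsf M_\rho\phi$ is $C^1$. If $\phi(B(y,2\rho))$ has diameter at most $M$, then near $y$ the derivative of $\mathsf M_\rho\phi$ has norm at most $CMn/\rho$ and Lipschitz constant at most $CMn^2/\rho^2$.

*Proof.* A shift by $w$ changes the law of $\xi$ by at most $2n\|w\|/\rho$ in total variation. Apply this once to $\phi$, and once to the almost everywhere defined derivative of the first average. ∎

The next lemma is the regularization of [13], applied to the complement of a set.

**Lemma A.2.** For a nonempty set $\mathcal G$ in Euclidean space, let
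$$U(Y)=\min\{1,\operatorname{dist}(Y,\mathcal G)^2/\zeta^2\},\qquad \Xi(X)=\sup_Y\{U(Y)-2\|X-Y\|^2/\zeta^2\}.$$

1. $\Xi$ takes values in $[0,1]$, vanishes on $\mathcal G$, and equals $1$ at distance at least $\zeta$ from $\mathcal G$. The value $\Xi(X)$ is determined by $(\mathcal G-X)\cap B(0,2\zeta)$.
2. $\Xi$ is $4/\zeta^2$-smooth and $3/\zeta$-Lipschitz.
3. Suppose there is $t_0>0$ such that $X'+te\in\mathcal G$ for all $X'\in\mathcal G\cap B(X,2\zeta)$ and $t\in[0,t_0]$. Then $\langle\nabla\Xi(X),e\rangle\le0$.

*Proof.* We have $U\le\Xi\le1$, and the supremum may be restricted to $\|Y-X\|\le\zeta$. If $X\in\mathcal G$, then $U(Y)\le\|X-Y\|^2/\zeta^2$. These facts give Part 1.

The function $\Xi+2\|\cdot\|^2/\zeta^2$ is a supremum of affine functions, so it is convex. Also
$$\Xi(X)-\frac{2\|X\|^2}{\zeta^2}=\sup_Y\Big\{U(Y)-\frac{\|Y\|^2}{\zeta^2}-\frac{\|2X-Y\|^2}{\zeta^2}\Big\}$$
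is concave, since the expression in braces is jointly concave. This proves smoothness. As $0\le\Xi\le1$, it follows that $\|\nabla\Xi\|^2\le8/\zeta^2$.

Under the hypothesis of Part 3, $U(Y+te)\le U(Y)$ for all $Y\in B(X,\zeta)$. Hence $\Xi(X+te)\le\Xi(X)$. ∎

Let $n\le d$ and $\mathcal B=B(0,2^{J+2})\subset\mathbb R^n$. By [19, Claim 1], there is a continuous map $\Psi$ from $\mathcal B$ to the unit sphere of a space of dimension at most $CnJ$ such that
$$\big|\langle\Psi(b),\Psi(b')\rangle-e^{-\|b-b'\|^2/2}\big|\le\zeta^2\qquad(b,b'\in\mathcal B). \tag{3}$$
Extend $\Psi$ to $\mathbb R^n$ by first projecting onto $\mathcal B$, and put $\mathcal M=\Psi(\mathcal B)$. Let $\operatorname{dec}(y)$ be the lexicographically first minimizer of $\|y-\Psi(b)\|$ over $b\in\mathcal B$.

**Lemma A.3.**

1. If $b\in\mathcal B$ and $\|y-\Psi(b)\|\le\eta$, then $\|\operatorname{dec}(y)-b\|\le3\eta$.
2. If $\operatorname{dist}(y,\mathcal M)\le1/10$ and $\|y-y'\|\le4\zeta$, then $\|\operatorname{dec}(y)-\operatorname{dec}(y')\|\le5\sqrt\zeta$.

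*Proof.* For $b,b'\in\mathcal B$ and $u=\|b-b'\|^2$, (3) gives
$$\tfrac34\min\{u,1\}-2\zeta^2\le\|\Psi(b)-\Psi(b')\|^2\le u+2\zeta^2. \tag{4}$$
Part 1 follows because $\|\Psi(\operatorname{dec}y)-\Psi(b)\|\le2\eta$.

For Part 2, let $b=\operatorname{dec}(y)$, $b'=\operatorname{dec}(y')$ and $r=\operatorname{dist}(y,\mathcal M)+8\zeta\le1/8$. Both $\Psi(b)$ and $\Psi(b')$ are within $r$ of $y$, so $u\le1$. Let $M$ be their midpoint. By (3),
$$4\big\|M-\Psi(\tfrac{b+b'}2)\big\|^2\le6+2e^{-u/2}-8e^{-u/8}+10\zeta^2\le u^2/4+10\zeta^2.$$
Therefore $\|y-M\|\ge r-u/4-10\zeta$. The parallelogram law and (4) now give
$$\frac{3u}{16}-\frac{\zeta^2}2\le r^2-\|y-M\|^2\le2r\Big(\frac u4+10\zeta\Big)\le\frac u{16}+\frac{5\zeta}2 .$$
Thus $u\le24\zeta$. ∎

Define the smooth decoder $A=2^{-J}\mathsf M_\zeta\operatorname{dec}$. By Lemmas A.1 and A.3, within distance $3\eta$ of $\mathcal M$ its derivative has norm and local Lipschitz constant at most $Cd^{-8}$, provided the encoding dimension is at most $d$.

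### A.2 Hyperbolic Space

Let $\mathbb H$ be $m$-dimensional hyperbolic space of curvature $-1$, with distance $\varrho$ and a base point $o$. Let $v_\theta(z)\in T_\theta\mathbb H$ point from $\theta$ toward $z$ and have length $\tanh\varrho(\theta,z)$. These are the Klein coordinates centered at $\theta$.

In these coordinates the volume element is $(1-\|v\|^2)^{-(m+1)/2}dv$, the length element is at most $\|dv\|/(1-\|v\|^2)$, and
$$\cosh\varrho(z,z')=\frac{1-\langle v,v'\rangle}{\sqrt{(1-\|v\|^2)(1-\|v'\|^2)}}. \tag{5}$$
By comparing volumes, a ball of radius $r\ge1$ has a $\rho$-net of size at most $(Ce^r/\rho)^m$ for every $\rho\le1$.

Let $P_\theta$ have density $p_\theta(z)\propto\cosh^{-2m}\varrho(\theta,z)$. Its score is
$$\nabla_\theta\log p_\theta(z)=2m\,v_\theta(z). \tag{6}$$

**Lemma A.4.** Let $z\sim P_o$.

1. The vector $v_o(z)$ has mean zero and covariance $I/(2m+1)$, and $\Pr[\varrho(o,z)>1]\le2e^{-cm}$.
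2. For each 1-Lipschitz $\phi$ on $B(o,1)$ there is an extension $\tilde\phi$ to $\mathbb H$ with $\mathbb E\exp\big(cm(\tilde\phi(z)-\mathbb E\tilde\phi(z))^2\big)\le2$.

*Proof.* The density of $v_o(z)$ is proportional to $(1-\|v\|^2)^{(m-1)/2}$. So $v_o(z)$ is distributed as the first $m$ coordinates of a uniform point of the unit sphere in $\mathbb R^{2m+1}$.

On $B(o,1)$, the function $\phi$ is 3-Lipschitz in $v$, and we extend it with the same constant. Both tail bounds follow from concentration on the sphere [12], using $\tanh1>1/\sqrt2$ for the first. ∎

Let $\pi_y^s(z)$ be the point reached by moving from $z$ toward $y$ for distance $\min\{s,\varrho(z,y)\}$.

**Lemma A.5.** Let $\varrho(z,z')\le2$, $\Delta=\varrho(z,y)-\varrho(z',y)$ and $s\ge R\ge2$. Then $\varrho(\pi_y^s(z),\pi_y^{s-\Delta}(z'))\le7e^{-R}$.

*Proof.* Both points are at distance $r=(\varrho(z,y)-s)_+$ from $y$, so we may assume $r>0$. Let $\omega$ be the angle between $z$ and $z'$ at $y$. The law of cosines gives
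$$\sinh(r+s)\sinh(r+s-\Delta)(1-\cos\omega)\le\cosh2-1.$$
The distance $\varrho'$ in question therefore satisfies
$$\varrho'^2/2\le\cosh\varrho'-1=(1-\cos\omega)\sinh^2r\le(\cosh2-1)e^{-2s+\Delta}\le21e^{-2R}.\qquad∎$$

For $\Lambda\ge10^4$, the kernel $\cosh^{-1/\Lambda}\varrho$ is positive definite [11]. This also follows by expanding $(1-\langle v,v'\rangle)^{-1/\Lambda}$ in (5).

A *field of scale $\Lambda$* is a random map $h:\mathbb H\to\mathbb R^n$, with $n=\lceil Cm\Lambda\rceil$ for a large absolute $C$. Its coordinates are independent centered Gaussian processes with covariance $n^{-1}\cosh^{-1/\Lambda}\varrho$. Its law is invariant under all isometries.

**Lemma A.6.** Such a field has a continuous version. Fix $\rho\in[e^{-\Lambda},1]$. With probability at least $1-Ce^{-m}$, the following hold for all $y,y'\in B(o,20\Lambda)$:

1. $\|h(y)\|\le2$;
2. $\|h(y)-h(y')\|\le1/50$ if $\varrho(y,y')\le10^{-4}\Lambda$;
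3. $\|h(y)-h(y')\|\ge1$ if $\varrho(y,y')\ge\Lambda$;
4. $\|h(y)-h(y')\|\le2\rho$ if $\varrho(y,y')\le\rho$.

*Proof.* Let $\Phi$ be the unit-norm feature map of the kernel, so that $\|\Phi(y)-\Phi(y')\|^2=2-2\cosh^{-1/\Lambda}\varrho(y,y')$. The distance $\|\Phi(y)-\Phi(y')\|$ is at most $\varrho(y,y')/\sqrt\Lambda$. It is below $0.015$ in case 2 and above $1.1$ in case 3.

The net bound and Dudley's theorem [7] give continuity. They also bound the Gaussian width of $\Phi(B(o,20\Lambda))$, and of its difference set, by $C\sqrt{m\Lambda}$. The differences in case 4 have width at most $C\rho\sqrt{m\Lambda}$.

We apply the following inequality [14] to these three sets. If $G$ has $n$ independent standard Gaussian rows, and $S$ has Gaussian width $w$ and lies in $B(0,r)$, then with probability at least $1-2e^{-m}$,
$$\sup_{x\in S}\big|\|Gx\|/\sqrt n-\|x\|\big|\le C(w+r\sqrt m)/\sqrt n.$$
It extends to Hilbert space by passing through finite subsets. For our choice of $n$, the error is at most $0.005$ on the first two sets and at most $\rho$ on the third. ∎

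## B Proofs for the Lower Bound

### B.1 From Queries to a Smooth Objective

A *triple* consists of a vector $q_1\in\mathbb R^{n_1}$ and $C^1$ maps $q_2:\mathbb R^{n_1}\to\mathbb R^{n_2}$ and $q_3:\mathbb R^{n_2}\to[0,1]$. It is *admissible* if:

- $\|q_1\|\le2$ and $\|q_2\|\le2$ everywhere;
- the derivatives of $q_2$ and $q_3$ have norm and Lipschitz constant at most $d^3$;
- for all $a$ and $u$,
$$\|a-q_1\|\le4\eta\ \text{ and }\ \|u-q_2(a)\|\le4\eta\quad\Longrightarrow\quad q_3(u)=0. \tag{7}$$

Put $P=2J+2$ and $\alpha_0=1/(20000P)$.

**Proposition B.1.** Suppose $d\ge CJ^2(n_1+Tn_2)$. There is a rule assigning a function $F_q\in C^1(\mathbb R^d)$ to each list $q=(q^1,\dots,q^T)$ of triples. There are also maps $t(x),a(x),u_1(x),\dots,u_T(x)$ that do not depend on $q$. For admissible lists $q,\tilde q$, the following hold.

(a) $F_q$ is $C$-smooth, $F_q(0)=0$ and $F_q\ge-T/2$.

(b) If $\|\nabla F_q(x)\|<\alpha_0$, then $q_3^t(u_t(x))<1$ for at least $T/2$ indices $t$.

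(c) At every $x$, writing $t=t(x)$, $a=a(x)$ and $u_j=u_j(x)$,
$$\|\nabla F_q(x)-\nabla F_{\tilde q}(x)\|\le C\Big(\|q_1^t-\tilde q_1^t\|+\|q_2^t(a)-\tilde q_2^t(a)\|+\Big(\sum_{j=1}^T|q_3^j(u_j)-\tilde q_3^j(u_j)|^2\Big)^{1/2}+\frac1d\Big).$$

*Proof.* The maps $q_2,q_3$ may vary quickly. We compensate by doubling their arguments $J$ times in encoded form.

**Step 1: one round.** Take the objects $\Psi,\mathcal M,\operatorname{dec},A$ of Appendix A.1 for dimensions $n_1$ and $n_2$, marked by subscripts 1 and 2.

The variables of a round are a time $s$, registers $w_1,\dots,w_{2J}$, and parameters $\nu=(\nu_1,\nu_2,\nu_3)\in\mathbb R^{n_1}\times\mathbb R^{n_2}\times\mathbb R$. The first $J$ registers lie in the ambient space of $\mathcal M_1$, and the others in that of $\mathcal M_2$. Their targets are
$$Y_1=\Psi_1(2\nu_1),\qquad Y_{J+1}=\Psi_2(2\nu_2),\qquad Y_j=\Psi(2\operatorname{dec}(w_{j-1}))\ \text{ for other }j,$$
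where the last formula uses the encoding of the register concerned.

Let $r(s)=\infty$ for $s<0$ and $r(s)=\max\{\eta,4-8s\}$ for $s\ge0$. Define $\mathcal G$ to consist of the points $(s,w,\nu)$ such that either

- $s<2J+1$ and $\|w_j-Y_j\|\le r(s-j)$ for all $j$; or
- $s\ge2J+1$, $\operatorname{dist}(w_{2J},\mathcal M_2)\le\eta$ and $\nu_3\le1/2$.

Let $\Xi$ be the function of Lemma A.2 for this set. It vanishes for $s\le1/2$. For $s\ge P-1/2$ it equals a function $W(w_{2J},\nu_3)$, and $W<1$ implies $\nu_3<1$.

Given a triple, we substitute
$$\nu_1=q_1,\qquad\nu_2=q_2(A_1(w_J)),\qquad\nu_3=q_3(A_2(w_{2J})). \tag{8}$$
By locality, $\Xi$ does not depend on $\nu_2$ where $\operatorname{dist}(w_J,\mathcal M_1)>2\eta$. Where this distance is below $3\eta$, the derivative of $q_2\circ A_1$ has norm and local Lipschitz constant at most $Cd^{-5}$ for an admissible triple. The same statements hold for $\nu_3$.

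After the substitution, $\Xi$ is therefore $C$-smooth. Its gradient differs from $\nabla_{s,w}\Xi$ by at most $Cd^{-5}$.

**Step 2: the objective.** The point $x$ consists of a clock $s$, shared registers $w_1,\dots,w_{2J-1}$, and separate last registers $k_1,\dots,k_T$. These fit in $\mathbb R^d$, and any remaining coordinates are ignored.

Let $\Xi_t$ be the function of Step 1 for the triple $q^t$, evaluated at time $s-(t-1)P$ with $w_{2J}=k_t$. Put $S=TP$. Choose a smooth nonincreasing $\chi$ that equals $1$ on $[0,S]$ and $0$ near $2S$, with $|\chi'|\le C/S$ and $|\chi''|\le C/S^2$.

Let $H(r)$ equal $0$ for $r\le1$, $(r-1)^2/2$ on $[1,2]$, and $r-3/2$ for $r\ge2$. For $s\in[0,2S]$ define
$$F_q(x)=\frac T2-\frac s{4P}+\chi(s)\Big(\sum_{t=1}^T\Xi_t-\frac T2\Big)+\frac4\zeta\sum_{\text{registers }w}H(\|w\|). \tag{9}$$
The first three terms sum to $-s/(4P)$ near $s=0$ and to $-(s-2S)/(4P)$ near $s=2S$. So $F_q$ extends to a $C^1$ function that is $2S$-periodic in $s$.

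Set $a(x)=A_1(w_J)$ and $u_t(x)=A_2(k_t)$. Reducing $s$ modulo $2S$, let $t(x)=\lfloor s/P\rfloor+1$ if $s<S$, and $t(x)=1$ otherwise.

**Step 3: proof of (a) and (c).** Near a point with $s\le S$, at most one $\Xi_t$ depends on the clock or the shared registers. Each of the others is zero or a function of its own $k_t$ alone.

For $s\ge S$, every $\Xi_t$ is a function of $k_t$ alone. Since $S\ge T$, the terms involving $\chi'$ and $\chi''$ contribute at most $C$ to the smoothness constant. This proves (a), whose other claims can be read from (9).

The same decomposition gives (c), because $\Xi$ and $\nabla_{s,w}\Xi$ are $C$-Lipschitz in $\nu$. The chain-rule terms from (8) sum to at most $C/d$.

**Step 4: the gradient is large when $0\le s<S$.** Let $t=t(x)$ and let $\bar s=s-(t-1)P$ be the local time. Let $X=(\bar s,w,\nu)$ be the argument of $\Xi$ in round $t$. Call a point *nearby* if it lies in $\mathcal G\cap B(X,2\zeta)$.

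*Case 1: $\bar s<3/4$.* Here $\Xi$ vanishes around $X$, so $\partial_sF_q=-1/(4P)$.

*Case 2: $\bar s\in[j-1/4,j+3/4)$ for some $1\le j\le2J$.* If $w_j$ enters (8), then $\Xi$ does not yet depend on the corresponding parameter. If $\|w_j\|>2$, the last term of (9) gives $\|\nabla_{w_j}F_q\|\ge4/\zeta-3/\zeta$. If there is no nearby point, then $\partial_sF_q=-1/(4P)$.

Otherwise, let $\bar Y$ be the target $Y_j$ at some nearby point. At every nearby point, the constraints before $j$ have radius $\eta$ and those after $j$ are vacuous. By Lemma A.3(2) and (4), the target $Y_j'$ at any nearby point satisfies $\|Y_j'-\bar Y\|\le11\sqrt\zeta\le\eta/4$.

Let $e$ move the clock at speed $1$ and move $w_j$ with velocity $(16/\eta)(\bar Y-w_j)$. Consider a nearby point with time $s'$ and register $w_j'$. Its residual $\|w_j'-Y_j'\|$ is at most $r'=\min\{4,r(s'-j)\}$, and $r'\ge\eta$. After a small step $\varsigma$ along $e$, the residual is at most
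$$\Big(1-\frac{16\varsigma}\eta\Big)r'+\frac{16\varsigma}\eta\Big(2\zeta+\frac\eta4\Big)\le r'-8\varsigma\le r(s'+\varsigma-j).$$
The other constraints are unaffected, so Lemma A.2(3) applies.

The last term of (9) does not increase along $e$, because it is convex in $w_j$ and minimized at $\bar Y$. Hence $\langle\nabla F_q,e\rangle\le-1/(4P)$. Since $\|e\|\le5000$, we get $\|\nabla F_q\|\ge\alpha_0$.

*Case 3: $\bar s\ge2J+3/4$.* We check that advancing only the clock keeps nearby points in $\mathcal G$. This is clear for those with time at least $2J+1$.

Suppose a nearby point $(s',w',\nu')$ has $s'<2J+1$. All its constraints have radius $\eta$. Induction with Lemma A.3(1) gives
$$\|\operatorname{dec}(w_j')-2^j\nu_1'\|\le3\eta(2^j-1)\qquad(j\le J),$$
and shows that the projection onto $\mathcal B$ is never active. By Lemma A.3(2), the actual point satisfies
$$\|A_1(w_J)-\nu_1\|\le3\eta+2\zeta+2^{-J}\le4\eta.$$
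In the same way, $\|A_2(k_t)-\nu_2\|\le4\eta$.

Now (7) gives $\nu_3=0$, so $\nu_3'\le2\zeta$. The nearby point therefore stays in $\mathcal G$ when its time passes $2J+1$. Lemma A.2(3) gives $\partial_sF_q\le-1/(4P)$.

**Step 5: proof of (b).** By Step 4, a point with $\|\nabla F_q\|<\alpha_0$ has $s\in[S,2S]$ modulo $2S$. There
$$\partial_sF_q=-\frac1{4P}+\chi'(s)\Big(\sum_t\Xi_t-\frac T2\Big).$$
Since $\chi'\le0$, we must have $\sum_t\Xi_t<T/2$. So at least $T/2$ indices have $\Xi_t<1$, and for these $q_3^t(u_t(x))<1$. ∎

### B.2 The Hard Distribution

**Parameters.** We first fix a small absolute constant $c_2$, then a small $c_1$, and finally a large $C_0$. Set
$$\beta=c_1\min\{\varphi/\lambda,\kappa\},\qquad T=\lfloor c_1\kappa/\beta\rfloor,\qquad\gamma=\beta\sqrt T,\qquad m=\Big\lfloor\frac{c_2d}{\lambda^2\gamma^2}\Big\rfloor.$$
Let $R=\lambda$ if $p<\infty$, and $R=\gamma\sqrt T$ if $p=\infty$. The hypotheses of Theorem 3.3 give $T\ge1$ and
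$$\gamma\ge c_1C_0\lambda,\qquad\gamma\sqrt T\le c_1\kappa,\qquad\gamma^2\ge\frac{c_1\kappa\beta}2,\qquad m\ge\frac d{\kappa^4}\ge C_0\lambda,\qquad TR\le\gamma^2. \tag{10}$$
For $p=\infty$, the last inequality says $T\le\beta$. It holds because either $T=1$ or $\beta^2=c_1^2\varphi^2/\lambda^2\ge c_1\kappa$.

Taking $c_1$ small in terms of $c_2$ also gives
$$\sqrt{mT}\ge\sqrt{c_2/2}\,\frac{\sqrt d}{\lambda\beta}>80N\epsilon. \tag{11}$$

Put $\Gamma=\gamma^2$ and $\Lambda=2\cdot10^4R$. Fields of scales $\Gamma$ and $\Lambda$ have dimensions $n_1\le Cm\gamma^2$ and $n_2\le CmR$. Since $TR\le\gamma^2$, the dimension condition of Proposition B.1 holds for small $c_2$.

**The queries.** Let $g$ and $h$ be independent fields of scales $\Gamma$ and $\Lambda$. Let $\psi$ equal $1$ on $[0,1/8]$, equal $0$ on $[1/4,\infty)$, and be linear in between. For $z\in\mathbb H$ and $a\in\mathbb R^{n_1}$, define the set of *roots*
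$$\mathcal Y(z,a)=\{y\in B(z,2\Gamma):\|g(y)-a\|<1/2\}.$$
Then define
$$\hat q_2(z,a)=\psi(\|g(z)-a\|)\ \operatorname*{avg}_{y\in\mathcal Y(z,a)}\ \frac1R\int_R^{2R}h(\pi_y^s(z))\,ds,$$
$$\hat q_3(z,u)=\min\Big\{1,\ \frac1\Lambda\,\varrho\big(z,\{y:\|h(y)-u\|\le1/8\}\big)\Big\}.$$
The average uses hyperbolic volume. If the factor $\psi$ is positive, then $\mathcal Y(z,a)$ contains a neighborhood of $z$. If it is zero, we set $\hat q_2=0$. The distance to the empty set is infinite.

The triple of $z$ is
$$q_1(z)=g(z),\qquad q_2(z,\cdot)=\mathsf M_\eta\hat q_2(z,\cdot),\qquad q_3(z,\cdot)=\mathsf M_\eta\hat q_3(z,\cdot).$$
Its definition does not involve the base point. In particular, for any isometry $\iota$,
$$(g,h,z)\ \text{ and }\ (g\circ\iota^{-1},\,h\circ\iota^{-1},\,\iota z)\ \text{ give the same triple.} \tag{12}$$

**The records.** For each $t\le T$, independently draw fields $g_t,h_t$ and points $z_{1,t},\dots,z_{N,t}\sim P_o$. Let $F_i$ be the function of Proposition B.1 for the triples of $z_{i,1},\dots,z_{i,T}$.

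For vectors $y_1,\dots,y_N$, write
$$\operatorname{dev}_p(y_i)=\Big(N^{-2}\sum_{i,j}\|y_i-y_j\|^p\Big)^{1/p}.$$
This is a seminorm. By Jensen's inequality it dominates the order-$p$ deviation from the mean.

**Lemma B.2.** There are an absolute constant $C_1\ge1$ and an event $\mathcal E$ of probability at least $9/10$ on which:

- all fields satisfy the conclusions of Lemma A.6, and all $z_{i,t}$ lie in $B(o,1)$;
- all triples are admissible, and each $F_i$ is $C_1$-smooth;
- $\operatorname{dev}_p(\nabla F_i(x))\le C_1/\gamma$ for every $x$.

*Proof.* Fix a round and drop its index.

**The event.** We require Lemma A.6 for both fields, with $\rho=7e^{-R}$ for $h$ and $\rho=1$ for $g$. We also require $z_i\in B(o,1)$ and $\|g(z_i)-g(o)\|\le2/\gamma$ for all $i$. Given $z_i\in B(o,1)$, the last difference is an isotropic Gaussian vector with mean square at most $1/\Gamma$. So these requirements fail with probability at most $CNe^{-cm}$.

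Next, condition on fields satisfying Lemma A.6, and consider the following class of 1-Lipschitz functions on $B(o,1)$:
$$\mathcal F=\{\varrho(\cdot,y):y\in B(o,3\Gamma)\}\ \cup\ \{\Lambda q_3(\cdot,u):u\in\mathbb R^{n_2}\}.$$
For $\|u\|>3$ we have $q_3(\cdot,u)=1$ on this ball. Also $q_3$ is $Cd$-Lipschitz in $u$, and $\Lambda\le C\Gamma\le Cd$. Hence $\mathcal F$ has a $1/d$-net in the supremum norm whose log-size is $M\le Cm\Gamma\lambda$.

For each $\phi$ in the net, Lemma A.4(2) and Markov's inequality give
$$\Pr\Big[cm\sum_i(\tilde\phi(z_i)-\mathbb E\tilde\phi)^2>N+M+m\Big]\le e^{-M-m}.$$
So, at the cost of an additional failure probability $e^{-m}$, we may require
$$\sup_{\phi\in\mathcal F}\operatorname{dev}_2(\phi(z_i))^2\le C\Big(\frac1m+\frac{\Gamma\lambda}N\Big). \tag{13}$$
Let $\mathcal E$ be the intersection of these events over all rounds. Since $T\le d$ and $m\ge C_0\lambda$, it has probability at least $9/10$.

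**Higher moments.** Every $\phi\in\mathcal F$ has $\operatorname{dev}_\infty(\phi(z_i))\le2$. If $p<\infty$, then by (10) the right side of (13) is at most $\kappa^5/\min\{N,d\}\le(2\kappa)^{-p}$. Interpolation gives $\operatorname{dev}_p(\phi(z_i))\le1/\kappa$. With our two choices of $R$, in both cases
$$\frac1R\sup_{\phi\in\mathcal F}\operatorname{dev}_p(\phi(z_i))\le\frac2{\gamma\sqrt T}. \tag{14}$$

**Admissibility.** The size and derivative bounds follow from Lemmas A.6(1) and A.1. To check (7), let $\|a-g(z_i)\|\le4\eta$. The factor $\psi$ then equals $1$ throughout $B(a,\eta)$.

So $q_2(z_i,a)$ is an average of values of $h$ on $B(z_i,2R)$, and it is within $1/50$ of $h(z_i)$. If $\|u-q_2(z_i,a)\|\le4\eta$, every point of $B(u,\eta)$ is within $0.07<1/8$ of $h(z_i)$. Hence $q_3(z_i,u)=0$.

**Deviation.** We have $\operatorname{dev}_p(q_1(z_i))\le4/\gamma$. By (14), $\operatorname{dev}_p(q_3(z_i,u))\le2/(\gamma\sqrt T)$ for every $u$.

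For the second query, fix $a$. If $\|g(z_i)-a\|\ge1/4$ for all $i$, every $\hat q_2(z_i,a)$ vanishes. Otherwise choose $i_0$ with $\|g(z_{i_0})-a\|<1/4$.

Any root $y$ of any record satisfies $\|g(y)-g(z_{i_0})\|<1$. By Lemma A.6(3), it is within $\Gamma$ of $z_{i_0}$, and so within $2\Gamma$ of every $z_i$. Thus all records have the same set of roots $\mathcal Y$.

For $y\in\mathcal Y$, compare the integrals for $z_i$ and $z_j$ by shifting the variable by $\varrho(z_i,y)-\varrho(z_j,y)$. Lemmas A.5 and A.6(4) bound the difference of the integrands, and Lemma A.6(1) bounds the two end pieces. Including the change in $\psi$, we obtain
$$\|\hat q_2(z_i,a)-\hat q_2(z_j,a)\|\le\frac C\gamma+14e^{-R}+\frac4R\operatorname*{avg}_{y\in\mathcal Y}|\varrho(z_i,y)-\varrho(z_j,y)|.$$
Since $e^{-R}\le1/\gamma$, (14) and Minkowski's inequality give $\operatorname{dev}_p(\hat q_2(z_i,a))\le C/\gamma$. Averaging over $a$ gives the same bound for $q_2$.

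Finally, apply Proposition B.1(c). As $p\ge2$, Minkowski's inequality bounds the contribution of its third term by $C\sqrt T\cdot2/(\gamma\sqrt T)$. The total is at most $C/\gamma$. ∎

### B.3 Completing the Proof of Theorem 3.3

**Scaling.** Put $\mu=\tau_0\gamma/C_1$, $l=C_1\mu/L_0$ and
$$\ell_i(x)=\mu l\,F_i(x/l).$$
On $\mathcal E$, each $\ell_i$ is $L_0$-smooth and Assumption 2.3 holds. By (10), the initial gap is at most $\mu lT\le\tau_0^2\gamma^2T/L_0\le D_f$.

Suppose an $(\epsilon,\delta)$-DP algorithm has expected gradient norm below $\mu\alpha_0/4$ on all these datasets. Let $\hat x$ be its output divided by $l$.

By Markov's inequality, with probability at least $9/20$ the event $\mathcal E$ holds and $\|\frac1N\sum_i\nabla F_i(\hat x)\|<\alpha_0/2$. Call this *success*. By (10), $C_1/\gamma\le\alpha_0/2$. So on success some record $i$ has $\|\nabla F_i(\hat x)\|<\alpha_0$.

Define
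$$\mathcal K_t=\{y\in\mathbb H:\|h_t(y)-u_t(\hat x)\|\le1/4\}.$$
By Proposition B.1(b) and the definition of $q_3$, on success $\mathcal K_t$ meets $B(o,2\Lambda)$ for at least $T/2$ indices $t$.

**Decoding.** A *cluster* is a nonempty subset of $\mathcal K_t$ that has diameter at most $\Lambda$ and is at distance at least $15\Lambda$ from the rest of $\mathcal K_t$. Let $\mathcal Z_t$ be the set of circumcenters of clusters. Its points are at least $13\Lambda$ apart.

Suppose $\mathcal E$ holds and $\mathcal K_t$ meets $B(o,2\Lambda)$. By Lemma A.6(3), the set $\mathcal K_t\cap B(o,20\Lambda)$ has diameter at most $\Lambda$. It is therefore a cluster, and its circumcenter lies in $B(o,3\Lambda)$. Consequently
$$\sum_{t=1}^T\Pr[\varrho(o,\mathcal Z_t)\le3\Lambda]\ge T/5. \tag{15}$$

Choose a smooth $\phi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,3\Lambda]$, vanishes beyond $6\Lambda$, and has $|\phi'|\le1$. Define the vector field
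$$V_t(\theta)=\sum_{y\in\mathcal Z_t}\phi(\varrho(\theta,y))\,v_\theta(y).$$
At most one term is nonzero at each $\theta$. So $\|V_t\|\le1$, and $V_t$ is smooth with uniformly bounded covariant derivative.

We have $v_\theta(y)=-\tanh\varrho\,\nabla_\theta\varrho$, and the Laplacian of $\varrho$ is $(m-1)\coth\varrho$. Hence the term for $y$ has divergence $-(\phi\tanh)'(\varrho)-(m-1)\phi(\varrho)$. It follows that, whether or not $\mathcal E$ holds,
$$-\operatorname{div}V_t(o)\ge(m-1)\,\mathbf 1\{\varrho(o,\mathcal Z_t)\le3\Lambda\}-1. \tag{16}$$

**The fingerprinting identity.** Fix $t$. Let $\mathbb E_\theta$ refer to the experiment in which the points of round $t$ are drawn from $P_\theta$ and everything else is unchanged.

Apply the point reflection at $\theta$ to the fields and points of round $t$. This preserves their joint law. By (12) it does not change the dataset, and so it does not change $\hat x$. It reflects $\mathcal Z_t$, and therefore negates $V_t(\theta)$. Thus
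$$\mathbb E_\theta V_t(\theta)=0\qquad\text{for every }\theta\in\mathbb H.$$

Take the divergence at $\theta=o$. We may differentiate under the integral because $V_t$, its derivative and the score (6) are bounded. This gives
$$2m\sum_{i=1}^N\mathbb E\langle V_t(o),v_o(z_{i,t})\rangle=-\mathbb E\operatorname{div}V_t(o).$$
Let $Z_i=\sum_t\langle V_t(o),v_o(z_{i,t})\rangle$. By (15) and (16),
$$\sum_{i=1}^N\mathbb EZ_i\ge\frac{T((m-1)/5-1)}{2m}\ge\frac T{20}. \tag{17}$$

**Using privacy.** Replace record $i$ by one built from fresh points and the same fields. Let $Z_i'$ be the statistic computed from the new output and the original points $z_{i,t}$.

These points are independent of the new output and the fields. Lemma A.4(1) therefore gives $\mathbb EZ_i'=0$ and $\mathbb E(Z_i')^2\le T/m$.

Condition on the fields and on all points, including the fresh ones. The statistic is then a fixed function of the output, bounded by $T$ in absolute value, and the two datasets are neighbors. Apply Definition 2.1 to the level sets of its positive and negative parts and integrate. For $\epsilon\le1$ this yields
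$$\mathbb EZ_i\le\mathbb EZ_i'+2\epsilon\,\mathbb E|Z_i'|+2\delta T\le2\epsilon\sqrt{T/m}+2\delta T.$$
Together with (17) and $\delta\le1/(80N)$, this gives $\sqrt{mT}\le80N\epsilon$, contradicting (11).

Hence, by (10),
$$\mathcal R_p\ge\frac{\mu\alpha_0}4\ge\frac{c\,\tau_0\gamma}\lambda\ge\frac{c\,\tau_0\sqrt{\kappa\min\{\varphi,\kappa\}}}{\lambda^{3/2}}.$$
Since $\tau_0\kappa=\sqrt{L_0D_f}$ and $\tau_0^4\kappa^2\varphi^2=\tau_0^2L_0D_f\,d/(N\epsilon)^2$, this is the claimed bound. ∎

## C Proofs for Algorithm 1

*Proof of Lemma 3.1.* The statistic $\mathrm{out}$ has sensitivity $1$, so Step 1 is $\epsilon/2$-DP. Let $\mathbb D,\mathbb D'$ be neighbors. If either has $\mathrm{out}>N/8$, then both pass Step 1 with probability at most $\delta$, and the claim follows.

Otherwise, fix a point $x$. In each dataset, at least $7N/8$ records have weight at least $5/24$, so $\sum_iw_i\ge N/6$.

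Take two gradients of positive weight, each from either dataset. Each is within $8\tau_0$ of more than $2N/3-1$ of the $N-1$ unchanged gradients. Some unchanged gradient is therefore close to both, and the two are within $16\tau_0$ of each other.

The weight of an unchanged record moves by at most $1/N$, and every weight is at most $1/3$. So the two normalized weighted measures are within $12/N$ in total variation. Their means differ by at most $200\tau_0/N$.

By composition of Gaussian mechanisms, Step 2 is $(\epsilon/2,\delta)$-indistinguishable on $\mathbb D$ and $\mathbb D'$. Composing with Step 1 completes the proof. ∎

*Proof of Theorem 3.2.* It suffices to treat $p=2$. Put $\varphi_\delta=\varphi\sqrt{\log(1/\delta)}\ge1$. If $\varphi_\delta>\kappa$, return the origin. Otherwise run Algorithm 1 with $K=\lceil\kappa/\varphi_\delta\rceil$.

Chebyshev's inequality gives $\mathrm{out}(\mathbb D)\le N/16$. So Step 1 stops with probability at most $e^{-N\epsilon/64}\le1/\kappa$, which contributes at most $\sqrt2\tau_0$ to the expected gradient norm.

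Since $w_i\le1/3$ and $\sum_iw_i\ge N/6$, the weighted mean is within $2\tau_0$ of $\nabla f(x_k)$. Let $e_k$ be the total error of the noisy gradient. Smoothness gives
$$f(x_{k+1})\le f(x_k)-\frac{\|\nabla f(x_k)\|^2}{2L_0}+\frac{\|e_k\|^2}{2L_0},\qquad\mathbb E\|e_k\|^2\le4\tau_0^2+d\sigma^2.$$
Summing over $k$,
$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(x_k)\|^2\le\frac{2\tau_0^2\kappa^2}K+4\tau_0^2+C\tau_0^2\varphi_\delta^2K\le C\tau_0^2\kappa\varphi_\delta.$$
Jensen's inequality gives the stated bound. ∎
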